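\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Rolling a die with two biased coins and few extra flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For all large $n$, we roll a fair $n$-sided die exactly by flipping one coin once and a second coin $\lfloor\log_2 n+2(\log_2 n)^{1/3}\rfloor$ times, where both biases are rational and depend on $n$. As long as the first coin is flipped only once, an excess of order $(\log_2 n)^{1/3}$ is necessary for almost all primes $n$, whatever the biases. If the second coin has to be fair, $(7/4+o(1))\log_2 n$ flips suffice.
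\end{abstract}

A \emph{$p$-coin} shows heads with probability $p$, and is \emph{fair} if $p=1/2$. One flip of a $p$-coin and $t$ flips of a $q$-coin have $2^{t+1}$ joint outcomes. A \emph{$(p,q,t)$-simulation for $n$} assigns each of these outcomes to one of the \emph{sides} $0,\dots,n-1$, so that every side has probability exactly $1/n$. This requires $t+1\ge\log n$, where $\log$ is the binary logarithm. Since flips may be ignored, $t$ can always be increased.

Viglietta~\cite{V} gave a $(1/n,1/2,3\lfloor\log n\rfloor+1)$-simulation for every $n$. Feldman et al.~\cite{F} had earlier shown that two coins and $2\log n+O(1)$ flips are enough. Gargano and Vaccaro~\cite{GV} refined this count in terms of $n-2^{\lfloor\log n\rfloor}$, and Itoh~\cite{I} reached $\lceil\log n\rceil$ flips using one coin for each $1$ in the binary expansion of $n$. To our knowledge, no bound for two coins and all $n$ has had a leading constant below $2$. Theorem~\ref{t:upper} attains the optimal constant $1$, and Theorem~\ref{t:lower} shows that its second term has the optimal order among $(p,q,t)$-simulations. Our coins differ from those of~\cite{V}, and Theorem~\ref{t:fair} shows that they must. That theorem also gives the constant $7/4$ with a fair second coin.

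\medskip
Fix positive integers $m$ and $t$, and an integer $J$ with $0\le J\le t/2$. Let
$$r=2m+1,\qquad g=m^J(m+1)^J,\qquad w_j=m^j(m+1)^{t-j}\quad(0\le j\le t).$$
In $t$ flips of an $(m/r)$-coin, each sequence with $j$ heads has probability $w_j/r^t$. The \emph{weight} of a real vector $z=(z_0,\dots,z_t)$ is $w(z)=\sum_j z_jw_j$, and $z$ is \emph{admissible} if $w(z)$ is an integer multiple of $g$.

\begin{proposition}\label{p:round}
Every admissible vector $z$ can be rounded to an integer vector $\bar z$ of the same weight, in such a way that $\bar 0=0$ and, for all admissible $z$ and $z'$,
\begin{itemize}
\item[(i)] $-m<\bar z_j-z_j<m+1$ for every $j$;
\item[(ii)] $z_j\le z'_j$ implies $\bar z_j\le\bar z'_j$, provided that either $j<J$ and $z_i=z'_i$ for all $i<j$, or $j>t-J$ and $z_i=z'_i$ for all $i>j$.
\end{itemize}
\end{proposition}
\begin{proof}
We round the partial sums $\sigma_j=\sum_{i\le j}z_iw_i$. For $0\le j<t$, let $s_j$ be the largest integer not exceeding $\sigma_j$ such that
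\begin{equation}\label{e:crt}
s_j\equiv0\pmod{(m+1)^{t-j}},\qquad s_j\equiv w(z)\pmod{m^{j+1}}.
\end{equation}
These congruences define one residue class modulo $u_j=mw_j=(m+1)w_{j+1}$, so $0\le\sigma_j-s_j<u_j$. Let also $s_{-1}=\sigma_{-1}=0$ and $s_t=\sigma_t=w(z)$, which satisfy~\eqref{e:crt} too. Then $s_j-s_{j-1}$ is divisible by both $m^j$ and $(m+1)^{t-j}$, and so $\bar z_j=(s_j-s_{j-1})/w_j$ is an integer. Clearly $w(\bar z)=w(z)$ and $\bar0=0$, and (i) follows from
$$\bar z_j-z_j=\frac{(\sigma_{j-1}-s_{j-1})-(\sigma_j-s_j)}{w_j}.$$

If $0\le i<J$, then $m^{i+1}$ divides $w(z)$, so $s_i=u_i\lfloor\sigma_i/u_i\rfloor$. Hence, in the first case of (ii), passing from $z$ to $z'$ preserves $s_{j-1}$ and does not decrease $s_j$. If $t-J\le i<t$, then $(m+1)^{t-i}$ divides $w(z)$, so $w(z)-s_i=u_i\lceil(w(z)-\sigma_i)/u_i\rceil$. Hence, in the second case, passing from $z$ to $z'$ preserves $w(z)-s_j$ and does not decrease $w(z)-s_{j-1}$. In both cases $\bar z_j\le\bar z'_j$.
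\end{proof}

\begin{lemma}\label{l:sim}
Let $n\ge2$, and suppose that
\begin{equation}\label{e:hyp}
\binom tJ\ge r(2n+t),\qquad \frac{r^t}{g}\ge2n^2,\qquad \Bigl(\frac r{m+1}\Bigr)^t\ge 2nrt(t+1).
\end{equation}
Then there is a $(p,m/r,t)$-simulation for $n$ with $p$ rational.
\end{lemma}
\begin{proof}
Let $S=r^t$ and $W=g\lceil S/(ng)\rceil$. We will find $n-1$ disjoint sets $E_1,\dots,E_{n-1}$ of sequences of $t$ flips, each set having probability exactly $W/S$. We then let $p=S/(nW)\le1$. We output $k$ if the $p$-coin shows heads and the other flips form a sequence in $E_k$, and we output $0$ in all remaining cases. Each $k\ge1$ has probability $pW/S=1/n$, and therefore so does $0$.

We first share out the sequences fractionally. Let $M=2rn$, and define
$$c_j=\max\Bigl\{0,\binom tj-rt\Bigr\},\qquad z_j(\lambda)=\min\bigl\{c_j,\ \lambda\max\{c_j,M\}\bigr\}\quad(0\le\lambda\le1).$$
The function $\lambda\mapsto w(z(\lambda))$ is continuous, piecewise linear and non-decreasing, and it vanishes at $0$. By~\eqref{e:hyp}, its slope is at most $S+M(t+1)(m+1)^t\le2S$, and
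$$w(z(1))\ge S-rt(t+1)(m+1)^t\ge S-\frac S{2n}\ge S-\frac Sn+ng\ge(n-1)W.$$
So there are $0=\lambda_0<\lambda_1<\dots<\lambda_{n-1}\le1$ with $w(z(\lambda_k))=kW$, and
\begin{equation}\label{e:step}
(\lambda_k-\lambda_{k-1})M\ge\frac{WM}{2S}\ge r.
\end{equation}
Each $z(\lambda_k)$ is admissible. Let $(a_{k,0},\dots,a_{k,t})$ be its rounding from Proposition~\ref{p:round}. We claim that, for every $j$,
\begin{equation}\label{e:mono}
0=a_{0,j}\le a_{1,j}\le\dots\le a_{n-1,j}\le\binom tj.
\end{equation}

If $z_j(\lambda_k)-z_j(\lambda_{k-1})\ge r$, then $a_{k-1,j}\le a_{k,j}$ by (i). Otherwise, \eqref{e:step} forces $c_j<M$ and $c_j<\lambda_{k-1}M+r$. By~\eqref{e:hyp} we have $c_i\ge M$ for $J\le i\le t-J$, so $j<J$ or $j>t-J$. The two cases are symmetric, and we assume $j<J$. If $i<j$ and $c_i>0$, then
$$c_j-c_i\ge\binom t{i+1}-\binom ti=\frac{t-2i-1}{i+1}\binom ti\ge\frac1t\binom ti>r.$$
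Thus every $i<j$ satisfies $c_i\le\lambda_{k-1}M$, and hence $z_i(\lambda_{k-1})=c_i=z_i(\lambda_k)$. Now (ii) gives $a_{k-1,j}\le a_{k,j}$.

It remains to check the last inequality in~\eqref{e:mono}. If $c_j>0$, then (i) gives $a_{n-1,j}<c_j+m+1\le\binom tj$. If $c_j=0$, we may again assume $j<J$. Then $z_i(\lambda_{n-1})=0$ for all $i\le j$, and (ii) with $z'=0$ gives $a_{n-1,j}\le0$.

Finally, for each $j$, we number the sequences with $j$ heads from $1$ to $\binom tj$, and put in $E_k$ those whose number lies in $(a_{k-1,j},a_{k,j}]$. By~\eqref{e:mono} these sets are disjoint, and $E_k$ has probability
$$\frac1S\sum_j(a_{k,j}-a_{k-1,j})w_j=\frac{kW-(k-1)W}S=\frac WS.$$
\end{proof}

\begin{theorem}\label{t:upper}
For every sufficiently large $n$, there is a $(p,q,t)$-simulation for $n$ with $p$ and $q$ rational and
$$t=\bigl\lfloor\log n+2(\log n)^{1/3}\bigr\rfloor.$$
Moreover, for every $\varepsilon>0$ there is a rational $q$, independent of $n$, such that every sufficiently large $n$ has a $(p,q,\lceil(1+\varepsilon)\log n\rceil)$-simulation with $p$ rational.
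\end{theorem}
\begin{proof}
By Lemma~\ref{l:sim}, it suffices to verify~\eqref{e:hyp}. Let $H$ be the binary entropy function. We use the inequalities
$$\log\binom tJ\ge tH(J/t)-\log(t+1),\qquad \frac{r^t}g\ge2^tm^{t-2J}.$$
The first is standard, and the second follows from $r\ge2m$ and $r^2\ge4m(m+1)$.

Let $\rho=(\log n)^{1/3}$, $m=\lceil2^\rho\rceil$ and $J=\lfloor(t-\rho^2)/2\rfloor$. Then $J/t=1/2-\theta$ with $\theta=(1+o(1))/(2\rho)$. Since $H(1/2-\theta)=1-2\theta^2/\ln2+O(\theta^4)$, for large $n$ we get
$$\log\binom tJ\ge\log n+\Bigl(2-\frac1{2\ln2}-o(1)\Bigr)\rho\ge\log n+\frac54\rho,$$
whereas $\log(r(2n+t))=\log n+\rho+O(1)$. Next, $m^{t-2J}\ge2^{\rho^3}=n$, so $r^t/g\ge2^tn\ge2n^2$. Lastly, $m\ge t$ for large $n$, so
$$\Bigl(\frac r{m+1}\Bigr)^t\ge2^t\Bigl(1-\frac t{2m+2}\Bigr)\ge2^{t-1}\ge n\,2^{2\rho-2},$$
whereas $2nrt(t+1)=n\,2^{\rho+O(\log\rho)}$. This proves the first statement.

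For the second, we fix $m$ so large that $H\bigl(\frac12-\frac1{2\log m}\bigr)$ and $\log\frac r{m+1}$ both exceed $1/(1+\varepsilon)$. We let $t=\lceil(1+\varepsilon)\log n\rceil$ and $J=\bigl\lfloor\frac t2-\frac t{2\log m}\bigr\rfloor$. For large $n$, the first and third conditions in~\eqref{e:hyp} hold by the choice of $m$, and the second holds because $m^{t-2J}\ge2^t\ge2n$.
\end{proof}

We turn to the lower bound. The plan is to show that a very short simulation usually expresses $n$ by algebraic numbers of small height, and that a large prime has no such expression.

A polynomial in $\mathbb Z[Y]$ is \emph{$D$-small} if its degree is at most $D$ and its \emph{length}, the sum of the absolute values of its coefficients, is at most $2^D$. An integer $n$ is \emph{$(t,D)$-expressible} if there are $D$-small polynomials $U,P,Q,A,B$, real numbers $x\ge0$ and $y>0$, and an integer $J$ with $0\le t-2J\le D$, such that
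\begin{gather}
U\ne0,\qquad U(y)=0,\qquad P(y)\ne0,\qquad x=-Q(y)/P(y),\label{e:alg}\\
n\,y^J\bigl(xA(y)+B(y)\bigr)=(1+x)(1+y)^t.\label{e:expr}
\end{gather}

Recall that the Weil height of an element $\alpha$ of a number field $K$ is
$$h(\alpha)=\frac1{[K:\mathbb Q]}\sum_v d_v\log\max\{1,|\alpha|_v\}.$$
Here $v$ ranges over the extensions to $K$ of the standard absolute values of $\mathbb Q$, and the local degrees $d_v$ of the extensions of any one of them add up to $[K:\mathbb Q]$. We have $h(\alpha\beta)\le h(\alpha)+h(\beta)$, $h(\alpha+\beta)\le h(\alpha)+h(\beta)+1$, and $h(\alpha^k)=|k|h(\alpha)$ for $\alpha\ne0$ and $k\in\mathbb Z$. Also, $h(P(\alpha))\le D(h(\alpha)+1)$ if $P$ is $D$-small. For these facts see~\cite[Chapter~3]{W}. Finally, $h(f(\alpha))=(\deg f)h(\alpha)+O(1)$ for a fixed $f\in\mathbb Q(Y)$ and all algebraic $\alpha$ other than its poles~\cite[Theorem~VIII.5.6]{Si}.

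\begin{proposition}\label{p:height}
There is a constant $\gamma>0$ such that no sufficiently large prime $n$ is $(t,\gamma\log n)$-expressible with $t\ge\log n$.
\end{proposition}
\begin{proof}
Fix $C>0$ such that $h((1+\alpha)^2/\alpha)\ge2(h(\alpha)+1)-C$ for all algebraic $\alpha\ne0$. Let $\gamma=\min\{1/21,1/(3C+12)\}$ and $D=\gamma\log n$, and suppose that $n$ is $(t,D)$-expressible. By~\eqref{e:alg}, $K=\mathbb Q(y)$ is a number field containing $x$, and $h(x)\le2D\eta$, where $\eta=h(y)+1$. We rewrite~\eqref{e:expr} as
$$\Bigl(\frac{(1+y)^2}y\Bigr)^J=\frac{n\,(xA(y)+B(y))}{(1+x)(1+y)^{t-2J}}$$
and take heights, obtaining
$$J(2\eta-C)\le\log n+(4D\eta+1)+(2D\eta+1)+D\eta.$$
Since $J\ge(t-D)/2\ge\frac13\log n$, for large $n$ this gives $2\eta-C\le4+21\gamma\eta\le4+\eta$. Hence $\eta\le C+4$, and
\begin{equation}\label{e:low}
h(1+x)\le2D\eta+1\le\tfrac23\log n+1<\log n.
\end{equation}

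Now let $v$ be any extension to $K$ of the $n$-adic absolute value. The non-zero polynomial $U(Z-1)\in\mathbb Z[Z]$ has length at most $4^D<n$, so each of its non-zero coefficients has $v$-adic absolute value $1$. It vanishes at $Z=1+y\ne0$. Therefore $|1+y|_v=1$, for otherwise its non-zero terms would have distinct absolute values and could not sum to zero. In particular $|y|_v\le1$, and~\eqref{e:expr} gives
$$|1+x|_v\le\frac{\max\{1,|x|_v\}}n.$$
This rules out $|x|_v>1$, which would imply $|1+x|_v=|x|_v$. So $|1+x|_v\le1/n$ for every such $v$. Then $h(1+x)=h(1/(1+x))\ge\log n$, contradicting~\eqref{e:low}.
\end{proof}

\begin{lemma}\label{l:count}
Fix a sufficiently small $\delta>0$. For an integer $L\to\infty$, let $t=L+\lfloor\delta L^{1/3}\rfloor$ and $D=5\sqrt\delta\,L$. Then only $o(2^L/L)$ integers $n\in[2^L,2^{L+1})$ have a $(p,q,t)$-simulation, for some real $p$ and $q$, without being $(t,D)$-expressible.
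\end{lemma}
\begin{proof}
Let $\rho=t-L$, and consider a $(p,q,t)$-simulation for $n$. We may assume $p\le1/2$, and we have $0<q<1$ because $n>2$. Let $x=p/(1-p)$ and $y=q/(1-q)$. To an outcome in which the first coin shows $e\in\{0,1\}$ heads and the second shows $j$ heads, we attach the monomial $X^eY^j$. Let $F_i=XA_i(Y)+B_i(Y)$ be the sum of the monomials of the outcomes assigned to side $i$. Then
\begin{equation}\label{e:sides}
\sum_iF_i=(1+X)(1+Y)^t,\qquad nF_i(x,y)=(1+x)(1+y)^t.
\end{equation}

Call a side \emph{$s$-simple} if it has at most $2^{2s}$ outcomes, all with $|j-t/2|\le\sqrt{st}$. At most $2^{t+1-2s}$ sides have more than $2^{2s}$ outcomes. By Hoeffding's inequality, at most $2^{t+2}\exp(-2s)$ outcomes have $|j-t/2|>\sqrt{st}$. So, for $s\ge\rho+3$, all but at most $2^{t+3-2s}\le2^{-s}n$ sides are $s$-simple. We apply this with $s=2\rho$ and then with $s=\delta L$, each time discarding $o(2^L/L)$ values of $n$.

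Suppose first that all $2\rho$-simple sides have the same polynomial. Let $j$ be a most likely number of heads of the second coin. The $\binom tj$ outcomes with monomial $Y^j$ are equally likely, and together they have probability at least $1/(2t+2)$. The sides that are not $2\rho$-simple have total probability at most $2^{-2\rho}$, so they receive at most a fraction $(2t+2)2^{-2\rho}=o(1)$ of these outcomes. Each remaining side receives the same number $b$ of them. It follows that $1\le b\le2^{\rho+1}$ and
$$n=\frac1b\binom tj+O(t\,2^{L-2\rho}).$$
There are $O(t2^\rho)$ pairs $(j,b)$, so this can happen for only $O(t^22^{L-\rho})=o(2^L/L)$ values of $n$, which we discard.

We may now assume that sides $0$ and $1$ are $2\rho$-simple and that $F_1-F_0=XP(Y)+Q(Y)$ is not the zero polynomial. By~\eqref{e:sides} it vanishes at $(x,y)$. Thus $(x,y)$ belongs to the set
$$V=\begin{cases}
\{(\xi,y):\xi\ge0\}&\text{if }P(y)=0,\\
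\{(\xi,\zeta):\xi,\zeta\ge0,\ P(\zeta)\ne0,\ \xi P(\zeta)+Q(\zeta)=0\}&\text{if }P(y)\ne0.
\end{cases}$$
In the first case $y$ is a common root of $P$ and $Q$. Hence $F_0$ and $F_1$ leave at most $t+1$ choices for $V$. The polynomial of a $2\rho$-simple side is specified by $O(\sqrt{\rho t})$ integers in $[0,2^{4\rho}]$. So, over all $n$ and all simulations, the number of possible pairs $(F_0,V)$ is $2^{O(\delta^{3/2}L)}$, with an absolute implied constant. For small $\delta$ and large $L$, this is at most $2^{\delta L/2}$.

Suppose that $F_i=F_0$ on $V$ for every $\delta L$-simple side $i$, and let
$$\mu=\sup_{(\xi,\zeta)\in V}\frac{F_0(\xi,\zeta)}{(1+\xi)(1+\zeta)^t}.$$
Since all the $F_i$ are non-negative on $V$, the first identity in~\eqref{e:sides} gives $(1-2^{-\delta L})n\mu\le1$. The second gives $n\mu\ge1$. Hence $0\le n-1/\mu\le2^{L+1-\delta L}$. As $\mu$ depends only on $(F_0,V)$, this can happen for only $O(2^{L-\delta L/2})$ values of $n$, which we also discard.

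We show that every remaining $n$ is $(t,D)$-expressible. There is a $\delta L$-simple side $i$ such that $F_i-F_0=XP_1(Y)+Q_1(Y)$ vanishes at $(x,y)$, but not on all of $V$. If $P(y)=0$, we let $U$ be a non-zero member of $\{P,Q\}$. In this case $P_1(y)\ne0$, or else also $Q_1(y)=0$ and $F_i-F_0$ would vanish on $V$; so $x=-Q_1(y)/P_1(y)$. If $P(y)\ne0$, then $x=-Q(y)/P(y)$, and we let $U=PQ_1-P_1Q$. On $V$ we have $U=P\cdot(F_i-F_0)$, so here too $U\ne0$ and $U(y)=0$.

Let $J=\lceil t/2-\sqrt{\delta Lt}\,\rceil$, so that $0\le t-2J\le D/2$ for large $L$. Sides $0$, $1$ and $i$ are all $\delta L$-simple. Hence $A_0,B_0,P,Q,P_1,Q_1$ have length at most $2^{2\delta L+1}$, and their exponents lie in $[J,t-J]$. We divide them by $Y^J$, and we divide $U$ by $Y^J$ in the first case and by $Y^{2J}$ in the second. All the quotients have degree at most $D$ and length at most $2^{4\delta L+3}\le2^D$. They give~\eqref{e:alg}, and~\eqref{e:expr} is the second identity in~\eqref{e:sides} for side $0$.
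\end{proof}

\begin{theorem}\label{t:lower}
There is a constant $c>0$ such that, for all primes $n$ outside a set of relative density zero, every $(p,q,t)$-simulation for $n$, with arbitrary real $p$ and $q$, has
$$t\ge\log n+c\,(\log n)^{1/3}.$$
\end{theorem}
\begin{proof}
Take $\gamma$ from Proposition~\ref{p:height}, and apply Lemma~\ref{l:count} with $5\sqrt\delta\le\gamma$. Of the $\Theta(2^L/L)$ primes in $[2^L,2^{L+1})$, only $o(2^L/L)$ have a simulation with $t\le L+\lfloor\delta L^{1/3}\rfloor$. For large $L$, the others need $t\ge\log n+\frac\delta2(\log n)^{1/3}$.
\end{proof}

Lastly, we consider what is possible if the fair coin of~\cite{V} is kept.

\begin{lemma}\label{l:fair}
Let $N=2^t$, and let $u,v<n$ be positive integers such that $u,v\le N/n$ and $uv\equiv-N\pmod n$. Then there is a $(u/n,1/2,t)$-simulation for $n$.
\end{lemma}
\begin{proof}
Let $b=(N+uv)/n$, an integer with $b\ge u,v$. To each of $n-v$ sides we assign $b-v$ outcomes in which the first coin shows heads, and $b$ in which it shows tails. For each of the other $v$ sides, these numbers are $b-v+n-u$ and $b-u$. This uses exactly $nb-uv=N$ outcomes of each kind. Trading $u$ outcomes with tails for $n-u$ outcomes with heads preserves probability, so all sides are equally likely.
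\end{proof}

\begin{theorem}\label{t:fair}
For every $\varepsilon>0$ and every sufficiently large $n$, there is a $(p,1/2,t)$-simulation for $n$ with $p$ rational and $t\le(7/4+\varepsilon)\log n$. On the other hand, for infinitely many $n$ every $(p,1/2,t)$-simulation has $t\ge\frac32\log n-4$, and for infinitely many $n$ every $(1/n,1/2,t)$-simulation has $t\ge2\lfloor\log n\rfloor$.
\end{theorem}
\begin{proof}
We write $N=2^t$ throughout. Assume $\varepsilon<1/4$, and let $n$ be odd and large. By~\cite[Theorem~13]{Sh}, for integers $1\le X<n$ and $a$ coprime to $n$, the congruence $uv\equiv a\pmod n$ has $\varphi(n)X^2/n^2+O(n^{1/2+o(1)})$ solutions with $1\le u,v\le X$. We take $t=\lfloor(7/4+\varepsilon)\log n\rfloor$, $a=-N$ and $X=\lfloor N/n\rfloor$. The main term is then $n^{1/2+2\varepsilon-o(1)}$, so a solution exists and Lemma~\ref{l:fair} applies. For the finitely many smaller odd $n>1$, the lemma applies with $u=1$ and any $N\ge n^2$. Each factor $2$ of $n$ costs one more fair flip, and the first statement follows.

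Now consider a $(p,1/2,t)$-simulation. Suppose that side $i$ has $a_i$ outcomes in which the first coin shows heads, and $b_i$ in which it shows tails. Then
$$\sum_ia_i=\sum_ib_i=N,\qquad pa_i+(1-p)b_i=\frac Nn.$$
Let $n>1$ be odd, and assume $p\le1/2$. As $N/n$ is not an integer, $a_i\ne b_i$, so $p$ is a fraction $u/d$ in lowest terms. Since $dN/n$ is an integer, $n$ divides $d$. The $a_i$ are congruent to each other modulo $d-u\ge n/2$. Say that $a_0$ is the least of them, so that $b_0$ is the greatest of the $b_i$. At most $2N/n$ sides have $a_i\ne a_0$, all other sides have $b_i=b_0$, and $b_0\le2N/n$. Therefore
$$0\le b_0-\frac Nn=\frac1n\sum_i(b_0-b_i)\le\frac{4N^2}{n^3}.$$
Let $t=3k$ with $k$ large, and let $n$ run through the odd integers in $[2^{2k+2},2^{2k+3}]$, so that $4N^2/n^3\le1/16$. The ratio $N/n$ decreases by more than $1$ in total, in steps of at most $2^{-k-3}$. So its fractional part lies in $[1/4,3/4]$ for some $n$, and this $n$ has no such simulation. It thus needs $t\ge3k+1\ge\frac32\log n-4$.

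Finally, let $n=2^k+2$ with $k\ge2$, and let $p=1/n$ and $t=2k-1$. Then $a_i+(n-1)b_i=N$, so $a_i\equiv N\equiv2^{k-1}+1\pmod{2^k+1}$. This gives $\sum_ia_i>2^{k-1}n>N$, a contradiction. So these $n$ need $t\ge2k=2\lfloor\log n\rfloor$.
\end{proof}

We do not know the best constant, between $3/2$ and $7/4$, for a fair second coin. Nor do we know whether the excess in Theorem~\ref{t:upper} can be lowered in order if both coins are flipped many times.

{\small \paragraph{\small Acknowledgments.} The idea of making $n-1$ sides equally likely and then tuning a bias to settle the last one comes from~\cite{F}. Sharing out the sequences with a given number of heads is a classical device, used for instance by Elias~\cite{E}.}

\end{document}
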